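# Repetition is good: correspondence recovery without matched rows, beyond the low-degree barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unlabeled linear regression $Y=\Pi^*XB^*+W$. Here $X$ is an $N\times p$ Gaussian matrix, $\Pi^*$ is a uniformly random $n\times N$ selection matrix, and $B^*$ is an unknown orthogonal matrix times a known scalar. The order of the rows carries no information. We assume $N\ge p^9$ and $1/p\le\mathsf{SNR}\le1$.

We give a spectral estimator that recovers $B^*$ up to sign in polynomial time once $n/N\ge\mathsf{SNR}^{-7/3}\log p$. If also $\log N=o(p)$, greedy selection then finds all but $o(n)$ correspondences down to $\mathsf{SNR}=(2+\varepsilon)\log N/p$. This is the threshold for known $B^*$.

In contrast, for a Haar-distributed signal and $\mathsf{SNR}\le p^{-1/2-\delta}$, all polynomials of degree $p^{c(\delta)}$ fail when $n/N\le p^{-\delta}\mathsf{SNR}^{-3}$. Thus a spectral method beats the low-degree prediction by a polynomial factor in sample size, although noise dominates every response.

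## 1 INTRODUCTION

Re-pairing two files whose links have been lost is the classical broken sample problem [DeGroot and Goel, 1980]. The links are often many-to-one: a reference table lists each entity once, while a log holds many noisy, transformed records of it. Zhang and Li [2023] model this by

$$Y=\Pi^*XB^*+W,$$

where each row of the selection matrix $\Pi^*$ contains a single one. They recover the correspondence of one row greedily, substituting $X^\top Y$ for $B^*$ when the signal is unknown.

Their guarantee needs a constant fraction of the rows to be matched already, and a constant signal-to-noise ratio (SNR). With $B^*$ known, neither is needed. We ask whether the repetition in a selection matrix lets an efficient estimator drop both requirements when $B^*$ is unknown, and how much repetition this takes.

**Related work.** The estimators of Slawski et al. [2020] and Zhang and Li [2020] also rely on matched rows. Without them, Niu et al. [2026] recover a permutation in polynomial time for an orthogonal signal, when the SNR exceeds a constant. Gong et al. [2026] use moments to treat a single response in low dimension. Given a large enough polynomial number of repetitions, one could first learn the mixture of responses by tensor decomposition [Bhaskara et al., 2014] and then align its centres. Our estimator never learns the centres.

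Much of the evidence for hardness in this area comes from low-degree polynomials [Hopkins, 2018, Schramm and Wein, 2022, Li, 2025, Even et al., 2025]. Lattice methods beat such predictions, but only with essentially no noise [Hsu et al., 2017]. In other problems, exceptions were found by Buhai et al. [2025], one of them based on eigenvalues, and by Jia and Vijayaraghavan [2026].

Our contributions, under the assumptions in the abstract, are as follows.

- **Recovery at the oracle threshold.** It suffices that each row of $X$ be selected $\mathsf{SNR}^{-7/3}\log p$ times on average (Theorem 3). The exponent is fractional, unlike those given by the method of moments in orbit recovery [Bandeira et al., 2023].
- **A separation from low-degree polynomials.** At low SNR, these need nearly $\mathsf{SNR}^{-3}$ repetitions (Theorem 5). Between the two exponents, they fail on a problem that is solvable in polynomial time.

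We do not prove that $7/3$ is optimal among efficient algorithms.

**Notations.** Limits are taken as $p\to\infty$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Linear maps on matrices carry the operator norm induced by $\|\cdot\|_F$. The symbols $o_P,O_P$ denote orders in probability.

## 2 PROBLEM SETTING

The rows of $X$ are independent vectors $x_1,\dots,x_N\sim\mathsf N(0,I_p)$. The rows of $Y$ are

$$y_i=\sqrt\gamma\,Q^\top x_{\pi^*(i)}+w_i,\qquad 1\le i\le n.\tag{1}$$

The indices $\pi^*(i)$ are uniform on $[N]$, the noise is $w_i\sim\mathsf N(0,I_p)$, and all of these variables are independent. The signal is $B^*=\sqrt\gamma\,Q$, with $Q\in O(p)$ unknown and $\gamma=\mathsf{SNR}$ known. We write $k=n/N$ and assume throughout that

$$N\ge p^9,\qquad 1/p\le\gamma\le1.\tag{2}$$

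The exponent $9$ has not been optimized.

**Table 1:** Polynomial-time guarantees with unknown $B^*$. The first two concern exact recovery. Ours concerns all but $o(n)$ rows and assumes $\log N=o(p)$.

| | $\Pi^*$ | Matched rows | SNR | Signal | Sizes |
|---|---|---|---|---|---|
| Zhang and Li [2023] | selection | $\Omega(n)$ | $\Omega(1)$ | high stable rank | $n=N\gtrsim p\log^6n$ |
| Niu et al. [2026] | permutation | none | $\Omega(1)$ | orthogonal | $n=N$, $p\ge\mathrm{polylog}\,n$ |
| Theorem 3 | uniform selection | none | $(2+\varepsilon)\frac{\log N}{p}$ | orthogonal | $N\ge p^9$, $k\ge\gamma^{-7/3}\log p$ |

### 2.1 STATISTICAL LOWER BOUND

Our baseline is the standard strong converse for Gaussian channels.

**Proposition 1.** *If $\gamma p\le(2-\varepsilon)\log N$ for a fixed $\varepsilon>0$, then every estimator, even one given $Q$, has $\mathbb P(\hat\pi(i)=\pi^*(i))\to0$.*

*Proof.* Given $X$ and $Q$, the other responses are irrelevant. Let $L_j$ be the likelihood ratio of $\mathsf N(\sqrt\gamma Q^\top x_j,I)$ to $\mathsf N(0,I)$ at $y_i$. A change of measure gives
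$$\mathbb P\big(\hat\pi(i)=\pi^*(i),\ L_{\pi^*(i)}\le N^{1-\varepsilon/4}\big)\le N^{-\varepsilon/4}.$$
The second event has probability tending to one, because $\log L_{\pi^*(i)}=\gamma p/2+O_P(\sqrt{\gamma p})$. ∎

## 3 ORACLE CASE ESTIMATOR

Greedy selection attains this bound, even with a rough approximation of $\pm Q$.

> **Algorithm 1** (greedy selection).
> **Input:** $X$, $y_i$ and an orthogonal matrix $\hat Q$.
> **Output:** $\hat\pi(i)=\arg\max_j|x_j^\top\hat Qy_i|$.

**Proposition 2.** *Assume $\log N=o(p)$ and $\gamma p\ge(2+\varepsilon)\log N$ for a fixed $\varepsilon>0$. Let $(X,\hat Q)$ be independent of $(\pi^*(i),w_i)$, with $\min_\pm\|\hat Q\pm Q\|_F=o_P(\sqrt p)$. Then $\mathbb P(\hat\pi(i)=\pi^*(i))\to1$.*

*Proof.* Put $x=x_{\pi^*(i)}$, and choose the sign in $U=\pm\hat QQ^\top$ so that $\|U-I\|_F=o_P(\sqrt p)$. Since $\|X^\top X/N\|=O_P(1)$, averaging over $\pi^*(i)$ gives $\|(U-I)x\|=o_P(\sqrt p)$.

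As $\log N=o(p)$, we have $\max_{j,j'}|\langle x_j,x_{j'}\rangle-p\delta_{jj'}|=o_P(p)$. Hence, uniformly in $j$,
$$\pm x_j^\top\hat Qy_i=\sqrt\gamma\,p\,\big(\mathbf 1\{j=\pi^*(i)\}+o_P(1)\big)\pm x_j^\top\hat Qw_i .$$
The last term is conditionally $\mathsf N(0,\|x_j\|^2)$. It is $O_P(\sqrt p)$ at $j=\pi^*(i)$, and its largest absolute value is at most $(1+o_P(1))\sqrt{2p\log N}$. The true index therefore wins. ∎

## 4 NON-ORACLE CASE ESTIMATOR

We first give the intuition. The $r$th sample moment of $Y$ shows a rotated copy of that of $X$, at signal-to-noise ratio about $k\gamma^r$. When $\gamma^{-2}\ll k\ll\gamma^{-3}$, the first two moments are accurate and the third is mostly noise.

The two covariance matrices can be aligned on about $\ell=k\gamma^2$ spectral bands. We use this twice. Splitting the means among the bands gives $\ell$ pairs of corresponding vectors. Contracting the third moments with these gives a spiked operator, and restricting it to the bands reduces its noise again. The spike emerges when $k\gamma^3\ell^2\gg1$, that is, when $k\gg\gamma^{-7/3}$.

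Define the Hermite tensors $h_1(x)=x$, $h_2(x)=xx^\top-I$ and
$$h_3(x)_{abc}=x_ax_bx_c-x_a\delta_{bc}-x_b\delta_{ac}-x_c\delta_{ab}.$$
Set
$$\kappa=k/3,\qquad\theta=\gamma/(1+\gamma),\qquad\ell=\gamma^{-1/3}\log^{2/3}p.$$

> **Algorithm 2** (spectral estimator of $Q$).
> **Input:** $X$, $\gamma$ and half of the rows of $Y$.
>
> 1. Keep a $\mathrm{Poisson}(\kappa N)$ number of these rows. If there are too few, return $I$.
> 2. For $r=1,2,3$, compute the following, where $i$ runs over the kept rows:
> $$S_r=\frac1{\sqrt N}\sum_jh_r(x_j),\qquad S_r'=\frac1{\kappa\theta^{r/2}\sqrt N}\sum_ih_r\Big(\frac{y_i}{\sqrt{1+\gamma}}\Big).$$
> 3. Put $T=S_3$, $T'=S_3'$ and
> $$u=\frac{S_1}{\sqrt p},\quad u'=\frac{S'_1}{\sqrt p},\quad A=\frac{S_2}{\sqrt p},\quad A'=\frac{S_2'}{\sqrt{p(1+1/(\kappa\theta^2))}}.$$
> 4. On $p\times p$ matrices, define $\mathcal D(M)=AM-MA'$ and $\mathcal F=(\mathrm{Id}+\ell^2\mathcal D^2)^{-1}$. Put $P=\mathcal F(uu'^\top)$.
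> 5. Define $\mathcal K(M)_{ab}=\sum_{c,d,e,f}T_{acd}T'_{bef}P_{ce}M_{df}$ and $\mathcal L=\mathcal F\mathcal K\mathcal F$.
>
> **Output:** the orthogonal matrix $\hat Q$ nearest to a top left singular vector of $\mathcal L$, scaled to Frobenius norm $\sqrt p$.

The filter $\mathcal F$ is the one used for graph matching by Fan et al. [2023]. The band width reflects the eigenvector overlaps studied by Allez and Bouchaud [2014]. Building spiked operators from tensor contractions follows Hopkins et al. [2016] and Moitra and Wein [2019].

### 4.1 MAIN RESULTS FOR NON-ORACLE ESTIMATOR

**Theorem 3.** *Assume (1), (2) and $k\ge\gamma^{-7/3}\log p$. For every $Q\in O(p)$, Algorithm 2 satisfies*
$$\min_\pm\|\hat Q\pm Q\|_F=o_P(\sqrt p).$$
*Suppose also that $\log N=o(p)$ and $\gamma p\ge(2+\varepsilon)\log N$ for a fixed $\varepsilon>0$. Decode each half of $Y$ by Algorithm 1, using the estimate from the other half. Then each row is correct with probability $1-o(1)$, and $\mathbb E\|\hat\Pi-\Pi^*\|_F^2=o(n)$.*

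Algorithm 2 takes $O(np^3)$ arithmetic operations, plus linear algebra on $p^2\times p^2$ matrices. Each requested row then costs $O(Np)$, so partial recovery is supported.

**Remark 4.** Suppose $B^*=QB_0$ for a known $B_0\in\mathbb R^{p\times m}$ of rank $p$. Multiplying $Y$ by the pseudoinverse of $B_0$, rescaling and adding noise reduces this case to (1), with $\gamma=\min\{1,s_{\min}(B_0)^2\}$.

### 4.2 PROOF OF THEOREM 3

By Proposition 2, only the first claim needs proof. The algorithm is equivariant under rotations of the responses, so take $Q=I$. Let $\mathcal J(M)=\mathrm{tr}(M)I$. This operator has rank one and norm $p$. We will show that
$$\|\mathcal L-\mathcal J\|=o_P(p).\tag{3}$$
Singular vector perturbation then puts the scaled top singular vector within $o_P(\sqrt p)$ of $\pm I$. Rounding to an orthogonal matrix at most doubles this distance.

Put $\omega=1+(\kappa\theta^3)^{-1/2}$. The hypotheses give
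$$\frac{\ell}{\kappa\theta^2}\to0,\qquad\frac{\omega\sqrt{\log p}}{\ell}\to0,\qquad\omega\lesssim p^{1/3},\qquad1\le\ell\le p^{1/3}\log p.\tag{4}$$

**Stage I: Gaussian moments.** Step 1 runs out of rows with probability $o(1)$, so we may assume an unlimited supply. Each $x_j$ then has an independent $\mathrm{Poisson}(\kappa)$ number of responses.

A rescaled response $\tilde y=y/\sqrt{1+\gamma}$ is standard Gaussian, and $\mathbb E[h_r(\tilde y)\mid x]=\theta^{r/2}h_r(x)$. Hence
$$S_r'=S_r+(\kappa\theta^r)^{-1/2}Z_r,\qquad Z_r=\frac1{\sqrt{N\kappa}}\sum_j\Big[\sum_{i:\pi^*(i)=j}h_r(\tilde y_i)-\kappa\theta^{r/2}h_r(x_j)\Big].$$
In orthonormal Hermite coordinates, $(S_r,Z_r)_{r\le3}$ equals $N^{-1/2}\sum_j\xi_j$. The vectors $\xi_j$ are i.i.d., centred and isotropic, of dimension $d\asymp p^3$.

A compensated Poisson sum of $g(\tilde y)$, divided by $\sqrt\kappa$, has conditional fourth moment $3\mathbb E[g^2\mid x]^2+\kappa^{-1}\mathbb E[g^4\mid x]$. Gaussian hypercontractivity therefore gives $\mathbb E\langle\xi_1,v\rangle^4\le C$ for unit vectors $v$. Consequently $\big\|\mathbb E[\xi_1\xi_1^\top\|\xi_1\|^2]\big\|\le Cd$.

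For normalized sums of i.i.d. centred isotropic vectors, Bonis [2020, Theorem 1] bounds the 2-Wasserstein distance to the standard Gaussian by
$$Cd^{1/4}\big\|\mathbb E[\xi_1\xi_1^\top\|\xi_1\|^2]\big\|_F^{1/2}N^{-1/2}.$$
Here this is at most $Cd/\sqrt N\le Cp^{-3/2}$. So we may couple the six tensors with independent Gaussian tensors of the same covariances, with Frobenius error $O_P(p^{-3/2})$.

Let $s$ have density $e^{-|s|}/2$, whose characteristic function is $(1+x^2)^{-1}$. Then
$$\mathcal F(M)=\mathbb E_s\,e^{\mathrm is\ell A}Me^{-\mathrm is\ell A'}.\tag{5}$$
Thus $\|\mathcal F\|\le1$, and $\mathcal F$ is $\ell$-Lipschitz in each of $A,A'$. The coupling changes $\mathcal F$ in operator norm, and $P$ in Frobenius norm, by $O_P(\ell p^{-2})$.

View $T,T'$ as $p\times p^2$ matrices, so that $\mathcal K(M)=T(P\otimes M)T'^\top$. Their norms are $O_P(p)$ and $O_P(\omega p)$, and $\|P\|_F=O_P(1)$. The coupling therefore changes $\mathcal L$ by $O_P(\omega\ell)=o_P(p)$.

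From now on the tensors are Gaussian. In particular, the three pairs $(u,u')$, $(A,A')$ and $(T,T')$ are independent.

**Stage II: the filter preserves the signal.** The matrices $A,A'$ are GOE with off-diagonal variance $1/p$. Their correlation $\varrho$ satisfies $1-\varrho\le1/(\kappa\theta^2)$. Let $\lambda_a,\lambda_b'$ be their eigenvalues.

By eigenvalue rigidity [Erdős et al., 2012], with probability at least $1-p^{-10}$ every interval of length $1/\ell$ contains at most $Cp/\ell$ of the $\lambda_a$. On this event,
$$\sup_{x\in\mathbb R}\sum_a\frac1{1+\ell^2(\lambda_a-x)^2}\le\frac{Cp}{\ell}.\tag{6}$$

For $\varrho$-correlated standard Gaussian vectors, the Hermite expansion gives $\mathbb E|f(g)-f(g')|^2\le2(1-\varrho)\mathbb E\|\nabla f(g)\|^2$. We apply this to the entries of $e^{\mathrm is\ell A}$, writing $A=(G+G^\top)/\sqrt{2p}$.

In the eigenbasis of $A$, the derivative multiplies entry $(a,b)$ by a divided difference of $e^{\mathrm is\ell x}$. Its squared modulus is at most
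$$\min\Big\{s^2\ell^2,\frac4{(\lambda_a-\lambda_b)^2}\Big\}\le\frac{(s^2+4)\ell^2}{1+\ell^2(\lambda_a-\lambda_b)^2}.$$
The total squared gradient is at most $2/p$ times the sum of these terms. By (6), and the trivial bound off its event,
$$\mathbb E\|e^{\mathrm is\ell A}-e^{\mathrm is\ell A'}\|_F^2\le C(s^2+4)(1-\varrho)\ell p.$$
Now (5), Jensen's inequality and (4) give
$$\mathbb E\|\mathcal F(I)-I\|_F^2=o(p).\tag{7}$$

The filter is self-adjoint and independent of $(u,u')$. So (7) yields
$$\mathrm{tr}P=\langle u,u'\rangle+u^\top(\mathcal F(I)-I)u'=1+o_P(1).\tag{8}$$
In the two eigenbases, $\mathcal F$ multiplies entry $(a,b)$ by $F_{ab}=(1+\ell^2(\lambda_a-\lambda_b')^2)^{-1}$. Each entry of $uu'^\top$ in these bases has second moment at most $C/p^2$. By (6),
$$\|P\|_F^2=O_P(1/\ell).\tag{9}$$

**Stage III: the spike dominates.** Condition on $u,u',A,A'$, and assume (6). The covariance $\mathbb E\,T_{acd}T'_{bef}$ counts the bijections between the two triples that match equal indices. Therefore
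$$\mathbb E\mathcal K(M)=\mathrm{tr}P\,\mathrm{tr}M\cdot I+\mathrm{tr}(PM)I+\mathrm{tr}M\cdot P^\top+\mathrm{tr}P\cdot M^\top+(MP)^\top+(PM)^\top.$$
Each of the last five maps has norm at most $\sqrt p\|P\|_F$. By (7)–(9), we get $\|\mathbb E\mathcal L-\mathcal J\|=o_P(p)$.

Write $\mathcal L=\mathcal B(T,T')$, where $\mathcal B$ is bilinear and $T'=T+(\kappa\theta^3)^{-1/2}Z_3$. Let $\tilde T$ be an independent copy of $T$, and put $T_\pm=(T\pm\tilde T)/\sqrt2$. Then
$$\mathcal B(T,T)-\mathcal B(\tilde T,\tilde T)=\mathcal B(T_+,T_-)+\mathcal B(T_-,T_+),$$
and $T_+,T_-$ are independent copies of $T$. Moreover, $T$ is distributed as $6^{-1/2}$ times the sum of the six index permutations of an i.i.d. Gaussian tensor. Jensen's and the triangle inequality give
$$\mathbb E\|\mathcal L-\mathbb E\mathcal L\|\le C\omega\,\mathbb E\|\mathcal B(G,G')\|,$$
where $G,G'$ are independent tensors with i.i.d. standard Gaussian entries.

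Each mode of $G$ and $G'$ may be rotated separately. Use the eigenbases of $A,A'$ for the outer modes. For the middle modes use the singular bases of $P$, whose singular values we call $\sigma_c$. With $D_a=\mathrm{diag}(F_{a1},\dots,F_{ap})$ and $G'_c=(G'_{bcf})_{b,f}$, the operator becomes
$$\sum_{a,c,d}G_{acd}E_{acd},\qquad E_{acd}=\sigma_c\,e_ae_d^\top\otimes D_aG'_cD_d .$$
We have $\|D_a\|\le1$, and (6) gives $\sum_dD_d^2\preceq(Cp/\ell)I$. Hence
$$\Big\|\sum E_{acd}E_{acd}^\top\Big\|+\Big\|\sum E_{acd}^\top E_{acd}\Big\|\le\frac{Cp}\ell\sum_c\sigma_c^2\|G_c'\|^2.$$
The right side has mean at most $Cp^2\|P\|_F^2/\ell$. Given $G'$, the expected norm of the Gaussian series is at most $C\sqrt{\log p}$ times the square root of the left side [Tropp, 2015, Theorem 4.1.1]. With (9) and (4),
$$\|\mathcal L-\mathbb E\mathcal L\|=O_P\big(\omega p\sqrt{\log p}/\ell\big)=o_P(p).$$
This proves (3). ∎

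## 5 LOW-DEGREE ESTIMATORS

### 5.1 MAIN RESULTS FOR LOW-DEGREE ESTIMATORS

**Theorem 5.** *For every $\delta>0$ there is $c>0$ such that the following holds. Assume (1) and (2), with $Q$ Haar distributed, $\gamma\le p^{-1/2-\delta}$ and $k\le p^{-\delta}\gamma^{-3}$. If every entry of $\hat\Pi$ is a polynomial of degree at most $p^c$ in the entries of $(X,Y)$, then*
$$\mathbb E\|\hat\Pi-\Pi^*\|_F^2\ge(1-o(1))\,n.$$

The estimator $\hat\Pi=0$ has risk $n$. Combining this theorem with Theorem 3 gives the separation.

**Corollary 6.** *Let $Q$ be Haar distributed, $N=p^9$, $\gamma=p^{-\alpha}$ and $k\asymp p^\zeta$, for fixed $1/2<\alpha<1$ and $7\alpha/3<\zeta<3\alpha$. Then a polynomial-time estimator has risk $o(n)$, while for some $c>0$ all estimators of degree $p^c$ have risk at least $(1-o(1))n$.*

For example, take $\gamma=p^{-3/4}$ and $n=p^{11}$. This does not refute the formal conjecture of Hopkins [2018], which concerns testing after all coordinates are perturbed. Here $X$ is observed exactly, as is usual in regression.

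### 5.2 A CUMULANT LEMMA

Put $D=\lfloor p^c\rfloor$, with $c\le1$ small. Let $V$ be uniform among the $N\times p$ matrices with $V^\top\mathbf 1=0$ and $V^\top V=NI$, and call its rows $v_j$. For independent uniform indices $\pi(i)$ and any number of vectors $t_i\in\mathbb R^p$, rotation invariance gives a formal expansion
$$\Psi(t):=\log\mathbb E\exp\sum_i\langle t_i,v_{\pi(i)}\rangle=\frac12\sum_i\|t_i\|^2+\sum_Gc_G\prod_{\{i,i'\}\in G}\langle t_i,t_{i'}\rangle.$$
The sum runs over nonempty multigraphs on the indices $i$. Loops are allowed, and isolated vertices are ignored.

**Lemma 7.** *Let $G$ have $b$ vertices and $q\le D$ edges. Then $c_G=0$ unless all degrees are at least three. Moreover, $|c_G|\le D^{Cq}N^{-\nu}$, where $\nu=2$ if $b=2$ and $G$ has a loop, and $\nu=b-1$ otherwise.*

*Proof.* The single loop has $c_G=0$, so exclude it. Give each edge $e=\{i,i'\}$ its own coordinate. Differentiating $\Psi$ shows that a positive integer multiple of $c_G$ equals $\mathrm{cum}_G$, the joint cumulant of the $2q$ variables $v_{\pi(i),e},v_{\pi(i'),e}$. This involves only $q$ columns of $V$, so it depends only on $N$ and the isomorphism type of $G$.

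We first find its order for fixed $G$, and then obtain uniformity by analyticity. The second step is in the spirit of Chen et al. [2024].

*Fixed $G$, with $N\to\infty$.* Given $V$, the vectors $v_{\pi(i)}$ are i.i.d. Let $K_r$ be their conditional cumulant tensors, so $K_1=0$ and $K_2=I$. By the law of total cumulance, $\mathrm{cum}_G$ is a sum over partitions of the half-edges in which each block lies at one vertex. Each term is a joint cumulant of entries of the $K_r$, one entry per block. Blocks of size at most two give constants, so terms containing them vanish. This proves the claim about degrees.

Realize $V$ by centring and whitening independent vectors $g_j\sim\mathsf N(0,I_q)$. Each entry of $K_r$ is bounded by a power of $N$. It is also a smooth function of finitely many sample moments, near their means. Up to an arbitrarily high power of $1/N$ in any fixed $L^s$ norm, it can therefore be replaced by a Taylor polynomial in the centred sample moments.

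A joint cumulant of $a$ sample means is $O(N^{1-a})$. The formula of Leonov and Shiryaev [1959] writes a joint cumulant of $j$ products as a sum over partitions that connect all $j$ products. Connectivity forces $\sum_{\rm blocks}(a-1)\ge j-1$, where $a$ is the block size. So a joint cumulant of $j$ entries is $O(N^{1-j})$. Since $j\ge b$, we get $\mathrm{cum}_G=O(N^{1-b})$.

For $r\ge3$, the same expansion gives $K_r=N^{-1}\sum_jh_r(g_j)+O_{L^2}(1/N)$, where $h_r$ is the $r$th Hermite tensor. If $b=2$ and $G$ has a loop, the coordinate of that loop occurs at only one vertex. The two Hermite entries are then orthogonal, and $\mathrm{cum}_G=O(N^{-3/2})$.

*Uniformity.* Odd moments vanish. For even moments, the Weingarten formula [Collins and Śniady, 2006] reads
$$\mathbb E\prod_{l=1}^{2r}v_{j_l,a_l}=N^r\sum_{\sigma,\tau}\mathrm{Wg}(\sigma,\tau)\prod_{\{l,l'\}\in\sigma}\Big(\delta_{j_lj_{l'}}-\frac1N\Big)\prod_{\{l,l'\}\in\tau}\delta_{a_la_{l'}}.$$
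Here $\sigma,\tau$ are pairings, and $\mathrm{Wg}$ inverts the matrix $(z^{\mathrm{loops}(\sigma\cup\tau)})$ at $z=N-1$.

That matrix has diagonal $z^r$ and absolute row sums $|z|(|z|+2)\cdots(|z|+2r-2)$. For complex $|z|\ge3D^2$ and $r\le D$, it therefore equals $z^r(I+E)$, where $E$ has absolute row sums at most $1/2$. The probability of each coincidence pattern of the $\pi(i)$ is a polynomial in $1/N$, bounded by $2$ on $|1/N|\le1/(4D^2)$.

Summing over pairings and partitions shows that $\mathrm{cum}_G$ extends analytically in $1/N$ to this disc, with modulus at most $D^{Cq}$. By the first part, it vanishes at zero to order at least $\nu$. The Schwarz lemma gives $|\mathrm{cum}_G|\le D^{Cq}(4D^2/N)^\nu$. Since $\nu\le2q$, the lemma follows. ∎

### 5.3 PROOF OF THEOREM 5

By symmetry, it suffices to prove $\mathbb E(f-\Pi_{11}^*)^2\ge(1-o(1))/N$ uniformly over polynomials $f$ of degree at most $D$.

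**Stage I: low degree sees few bands.** Write $X=\mathbf 1\mu^\top+V\Sigma^{1/2}$, where $\mu,\Sigma$ are the sample mean and covariance. Then $V$ is as in Section 5.2 and is independent of $(\mu,\Sigma)$.

The risk conditional on $X$ is a nonnegative polynomial $R(X)$ of degree at most $2D$. For a Haar matrix $O$, put
$$\bar R(\mu,\Sigma)=\mathbb E_{V,O}\,R\big((\mathbf 1\mu^\top+V\Sigma^{1/2})O\big).$$
The total risk is $\mathbb E\bar R$, and $\|\Sigma\|\le4$ with probability $1-o(1)$. So it suffices to bound $\bar R$ from below when $\|\Sigma\|\le4$.

Averaging over $V$ gives a polynomial in $(\mu,\Sigma)$ of degree at most $D$ in $\Sigma$. Averaging over $O$ contracts its indices in pairs. Thus $\bar R$ depends only on the numbers
$$\mathrm{tr}\,\Sigma^j,\qquad\mu^\top\Sigma^j\mu,\qquad0\le j\le D.$$

We now change $(\mu,\Sigma)$ while preserving these numbers. Take $\Sigma$ diagonal. By Carathéodory's theorem for cones, $\mu$ may be taken to be supported on $D+1$ coordinates.

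Vary the remaining eigenvalues within $[0,4]$, preserving their first $D$ power sums and maximizing the next one, as in the degree principle of Timofte [2003]. A maximizer has at most $D$ distinct values in $(0,4)$. Otherwise an invertible Vandermonde Jacobian would allow an increase.

The remaining coordinates thus form at most $D+2$ blocks, on each of which $\Sigma$ is scalar. Let $\mathcal H$ be the product of the orthogonal groups of these blocks. It fixes $\mu$ and commutes with $\Sigma$.

Write $OQ=HQ_0$, with $H$ Haar on $\mathcal H$ and $Q_0$ Haar on $O(p)$, independent of each other and of $(V,O)$. Condition on $V,O,Q_0$. Then $f$ is a polynomial of degree at most $D$ in
$$YQ_0^\top-\sqrt\gamma\,\mathbf 1\mu^\top=\Pi^*VH\Gamma+W',\qquad\Gamma=\sqrt\gamma\,\Sigma^{1/2},$$
where $W'$ is independent standard Gaussian noise and $\|\Gamma\|\le2\sqrt\gamma$.

**Stage II: a ratio of generating functions.** For a formal series $g(t)=\sum_d\langle g_d,t^{\otimes d}\rangle$ with symmetric tensors $g_d$, define the submultiplicative seminorm
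$$[g]=\sum_{d\le D}(2\sqrt{\gamma D})^d\|g_d\|_F.$$
We use Theorem 2.2 of Schramm and Wein [2022]. Suppose $S$ is observed in standard Gaussian noise independent of $(\chi,S)$, and all moments are finite. Then every polynomial $f$ of degree at most $D$ in the observation satisfies
$$(\mathbb Ef\chi)^2\le\mathbb Ef^2\sum_{d\le D}d!\,\|g_d\|_F^2,\qquad g(t)=\frac{\mathbb E\chi e^{\langle t,S\rangle}}{\mathbb Ee^{\langle t,S\rangle}}.$$

Let $m(t)=\mathbb E_{H,\pi}\exp\sum_{i\le n}\langle Ht_i,v_{\pi(i)}\rangle$, and define $m_1$ likewise with $\pi(1)=1$. For $\chi=\Pi^*_{11}$ we have $g(t)=N^{-1}(m_1/m)(t\Gamma)$. The conditional risk is therefore at least
$$\frac1N-\frac{[m_1/m]^2}{N^2}.$$
We will show that
$$\mathbb E_V[me^{-\Psi}-1]+\mathbb E_V[m_1e^{-\Psi}-1]=o(1),\tag{10}$$
where the brackets denote the seminorm. Both seminorms are then at most $1/2$ with probability $1-o(1)$. On that event a geometric series gives $[m_1/m]\le3$, which proves the theorem.

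**Stage III: counting invariants.** Put $\Phi(t)=e^{-\Psi(t)}\mathbb E_\pi\exp\sum_i\langle t_i,v_{\pi(i)}\rangle$, and define $\Phi^{(1)}$ likewise with $\pi(1)=1$. Since $\Psi$ is rotation invariant, $me^{-\Psi}$ and $m_1e^{-\Psi}$ are the $\mathcal H$-averages of these series.

In degree $d$, these averages are the orthogonal projections onto the space $\mathcal I_d$ of $\mathcal H$-invariant polynomials that are symmetric in $t_2,\dots,t_n$. We count invariants, as in Kunisky et al. [2024].

The invariants are generated by the fixed coordinates of the $t_i$ and their blockwise inner products. Up to symmetry, a monomial of degree $d$ uses only $t_1,\dots,t_{d+1}$. Hence $\dim\mathcal I_d\le(CD^3)^d$ for $d\le D$, and
$$\mathbb E\|(me^{-\Psi})_d\|_F^2\le(CD^3)^d\,\|\mathbb E\,\Phi_d\Phi_d^\top\|.\tag{11}$$
The same holds for $m_1$ and $\Phi^{(1)}$.

For a kernel $K(t,t')=\sum_{d,e}\langle t^{\otimes d},K_{de}\,t'^{\otimes e}\rangle$, with $K_{de}$ acting between symmetric tensors, define
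$$\|K\|_\beta=\sum_{d,e\le D}\beta^{d+e}\|K_{de}\|,\qquad\beta=\sqrt\gamma\,D^3.$$
This is also submultiplicative. We have $\mathbb E\,\Phi(t)\Phi(t')=e^{\Lambda}$ and, since the rows of $V$ are exchangeable, $\mathbb E\,\Phi^{(1)}(t)\Phi^{(1)}(t')=e^{\Lambda_1}$, where
$$\begin{aligned}\Lambda&=\Psi(t_1,\dots,t_n,t_1',\dots,t_n')-\Psi(t)-\Psi(t'),\\ \Lambda_1&=\Psi(t_1+t_1',t_2,\dots,t_n,t_2',\dots,t_n')-\Psi(t)-\Psi(t').\end{aligned}$$

Suppose that $\|\Lambda\|_\beta,\|\Lambda_1\|_\beta\le1$. Then the operator norm in (11) is at most $3\beta^{-2d}$. The left side of (10) is then at most $C\sum_{d\ge1}(C/D)^d=o(1)$. It remains to prove this supposition.

**Stage IV: bounding the kernels.** The terms of $\Lambda$ are the multigraphs with vertices on both the $t$ side and the $t'$ side. Group them by shape, which records the multigraph and the side of each vertex. There are at most $D^{Cq}$ shapes with $q\le D$ edges.

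For a shape with $b$ vertices, the sum over labelings is represented by a tensor product of a row-index matrix and a coordinate matrix. The first is a zero-one matrix with at most $n^b$ ones, so its norm is at most $n^{b/2}$. In the second, an edge joining the two sides contributes norm $1$, and any other edge contributes $\sqrt p$. Symmetrizing cannot increase the norm.

By Lemma 7, a shape with $q_0$ edges that stay within a side contributes at most
$$(\gamma D^C)^q\,p^{q_0/2}\,n^{b/2}N^{-\nu}$$
to $\|\Lambda\|_\beta$. There are two cases.

- **Two vertices and no loop.** Here $q_0=0$, $q\ge3$ and $n^{b/2}N^{-\nu}=k$. These shapes contribute at most $k\gamma^3D^C\le p^{-\delta}D^C$ in total.
- **All other shapes.** If $b=2$, then $nN^{-2}\le1$. If $b\ge3$, then $n^{b/2}N^{1-b}\le(k/N^{1/3})^{b/2}\le1$, because $k\le p^3$. These shapes contribute at most $\sum_{q\ge1}(\gamma\sqrt p\,D^C)^q\le\sum_{q\ge1}(p^{-\delta}D^C)^q$.

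Both totals are $o(1)$ when $c$ is a small enough multiple of $\delta$.

In $\Lambda_1$, the terms involving only $t$ or only $t'$ again cancel. The quadratic term $\langle t_1,t_1'\rangle$ contributes $\beta^2=o(1)$. Graphs that avoid the merged vertex are bounded as above.

For a graph containing the merged vertex, we assign each half-edge at that vertex to a side, in at most $4^q$ ways. Only $b-1$ labels are free, and $n^{(b-1)/2}N^{-\nu}\le1$. So the bound of the second case applies. This proves (10) and the theorem. ∎

## 6 CONCLUSION

For uniformly random selection matrices, orthogonal signals and sizes satisfying (2), repetition can replace matched rows. With $\mathsf{SNR}^{-7/3}\log p$ repetitions per row and $\log N=o(p)$, a spectral step followed by greedy selection reaches the oracle threshold. When $\mathsf{SNR}\le p^{-1/2-\delta}$, low-degree polynomials need nearly $\mathsf{SNR}^{-3}$ repetitions.

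The proofs identify the cause of this difference. A polynomial of degree $D$ resolves only $O(D)$ spectral bands of the sample covariance, whereas one matrix inversion resolves polynomially many. It remains open whether the exponent $7/3$ can be lowered in polynomial time, and what happens for smaller $N$ or an unknown signal spectrum.

## References

R. Allez and J.-P. Bouchaud. Eigenvector dynamics under free addition. *Random Matrices Theory Appl.*, 2014.

A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.

A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, 2020.

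R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. Preprint, 2024.

B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.

M. H. DeGroot and P. K. Goel. Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.*, 1980.

L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*, 2012.

B. Even, C. Giraud, and N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946, 2025.

Z. Fan, C. Mao, Y. Wu, and J. Xu. Spectral graph matching and regularized quadratic relaxations I. *Found. Comput. Math.*, 2023.

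S. Gong, Y. Wu, and J. Xu. The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186, 2026.

S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

S. B. Hopkins, T. Schramm, J. Shi, and D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.

D. Hsu, K. Shi, and X. Sun. Linear regression without correspondence. *NIPS*, 2017.

H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. Preprint, 2026.

D. Kunisky, C. Moore, and A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

V. P. Leonov and A. N. Shiryaev. On a method of calculation of semi-invariants. *Theory Probab. Appl.*, 1959.

Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. arXiv:2504.03097, 2025.

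A. Moitra and A. S. Wein. Spectral methods from tensor networks. *STOC*, 2019.

X. Niu, T. Schramm, and J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.

T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

M. Slawski, E. Ben-David, and P. Li. Two-stage approach to multivariate linear regression with sparsely mismatched data. *J. Mach. Learn. Res.*, 2020.

V. Timofte. On the positivity of symmetric polynomial functions. Part I. *J. Math. Anal. Appl.*, 2003.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

H. Zhang and P. Li. Optimal estimator for unlabeled linear regression. *ICML*, 2020.

H. Zhang and P. Li. Greed is good: correspondence recovery for unlabeled linear regression. *UAI*, PMLR 216:2509–2518, 2023.
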